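# On exact delay-differential thermal models for variable pipe flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug flow through a pipe with a heat-storing wall acts as a transport delay followed by an infinite-dimensional filter, which is usually approximated by finitely many states. This contribution determines when no approximation is needed. Heat transfer coefficients and ambient temperature are constant, and the velocity is continuous and positive. A linear model with a delayed input and $n$ states reproduces the outlet temperature for all inlet and initial temperatures if and only if the velocity is generated by an explicit system of $n$ second-order differential equations. With $n$ unrestricted, these flows are dense on every bounded time interval, although none is constant. The main result is a sharp lower bound on the order. If the velocity varies by a factor of at most $\kappa$, the longest time for which $n$ states can be exact is $n\Theta(\ln\kappa+O(1))$, uniformly in $n$ and $\kappa$, with an explicit time constant $\Theta$. For analytic flows and all pipe lengths outside a discrete set, the lower bound also holds for a pipe starting at ambient temperature.

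**Nomenclature**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $T_{\rm m},T_{\rm w}$ | medium and wall temperature | $v$, $w=1/v$ | velocity and its reciprocal |
| $z$, $l$ | position, pipe length | $x$, $X$ | displacement, total displacement |
| $t$, $t_{\rm e}$ | time, final time | $\xi$ | label of a fluid portion |
| $\tau$ | transport delay | $h_1,h_2,h_3$ | heat exchange rates |

## 1. Introduction

Long pipes in heating grids and cooling circuits delay a temperature signal and, through the heat stored in their walls, smooth it. Both effects are often described by a delay-differential equation (DDE) with few states [2]. Wurm, Bachler and Woittennek [1] gave such models a physical basis for variable flow. They rewrote the partial-differential equation (PDE) of the pipe as a delay followed by a second PDE, and then obtained DDE-models of any order by finite differences. Their first step is an equivalence and their second is an approximation.

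The present contribution asks how far the second step can be made an equivalence as well. For constant flow the filter has an irrational transfer function. Certain variable flows, however, are described exactly by a single state. All flows admitting an exact model with $n$ states are determined below, and they are shown to approximate every continuous positive flow. The required order grows with the horizon: if $\max v/\min v\le\kappa$ on $[0,t_{\rm e}]$, then exactness for all inlet and initial temperatures requires
$$n\ \ge\ \frac{t_{\rm e}}{\Theta(\ln\kappa+C)}.$$
Here $\Theta$ and $C$ depend only on the heat exchange rates, and $\Theta=1/h_1+1/h_2$ for an insulated pipe. For every $n$, the bound is attained up to the value of $C$.

The mechanism behind the exact models is classical. Hyperbolic equations with a terminating sequence of Laplace invariants are solvable in closed form, and Goursat related termination to linear relations between solutions [3, 4]. Ganzha, Loginov and Tsarev [5] applied this method to two-state kinetic equations and found a discrete sequence of solvable switching rates. In the case $h_1=h_2+h_3$, the flows found below are close relatives of Dirac potentials with rational spectral data [6, 7]. The classification carries these ideas over to the outlet of one pipe of fixed length, without smoothness assumptions. Estimates for reflectionless Dirac potentials under spectral hypotheses are given in [9]. No earlier bound of the above kind, in terms of the order and the velocity ratio, is known to the author.

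Section 2 fixes the models. The exact models are derived in Section 3, and the bound is proved in Section 4. Section 5 treats a pipe starting at ambient temperature.

## 2. Pipe Models

### 2.1. Partial-differential equation approach

The one-dimensional model of [1] is
$$\partial_tT_{\rm m}+v(t)\partial_zT_{\rm m}=h_1(T_{\rm w}-T_{\rm m}),\qquad \partial_tT_{\rm w}=h_2(T_{\rm m}-T_{\rm w})-h_3T_{\rm w},\tag{1}$$
with $T_{\rm in}=T_{\rm m}(0,\cdot)$ and $T_{\rm out}=T_{\rm m}(l,\cdot)$. Throughout, (i) $h_1,h_2>0$ and $h_3\ge0$ are constant, (ii) temperatures are measured from a constant ambient temperature, and (iii) a *flow* is a continuous function $v>0$ on $[0,t_{\rm e}]$.

Put $\delta=h_1-h_2-h_3$ and $g=\sqrt{h_1h_2}$. Define $\mu_1,\mu_2>0$, $\Theta$ and $\Lambda$ by
$$\mu_1-\mu_2=\delta,\quad \mu_1\mu_2=g^2,\quad \Theta=\frac1{\mu_1}+\frac1{\mu_2},\quad \Lambda=(\mu_1+\mu_2)\Theta\ge4.\tag{2}$$
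For $h_3=0$ one has $\mu_i=h_i$.

Let $x(t)=\int_0^tv$ and $X=x(t_{\rm e})$. The inverse function $t(x)$ has derivative $w=1/v$. Functions of time are also regarded as functions of $x$; dots denote $d/dt$ and primes denote derivatives in the displacement. It is assumed that some fluid traverses the pipe, that is, $\Xi:=X-l>0$.

The fluid portion with label $\xi\in[0,\Xi]$ passes $z$ at time $t=t(\xi+z)$. With
$$p(\xi,z)=e^{h_1t}T_{\rm m}(z,t),\qquad q(\xi,z)=e^{(h_2+h_3)t}T_{\rm w}(z,t),$$
the system (1) becomes
$$\partial_zp=a(\xi+z)\,q,\qquad \partial_\xi q=b(\xi+z)\,p,\qquad a=h_1we^{\delta t},\quad b=h_2we^{-\delta t}\tag{3}$$
on $[0,\Xi]\times[0,l]$. This is the characteristic form underlying the delayed PDE of [1].

For continuous data $u=p(\cdot,0)$ and $f=q(0,\cdot)$, successive approximation gives a unique continuous solution. Since $a,b>0$, it depends monotonically on the data. The output is $y=p(\cdot,l)$. The profile $f$ represents the wall temperature met by the first fluid portion. Solving (3) backwards shows that every $f$ arises from some temperature distribution at $t=0$.

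### 2.2. Delay-differential equation approach

A *model of order $n$* has the form
$$\dot\eta=\mathbf A(t)\eta+\mathbf b(t)T_{\rm in}(t-\tau(t)),\qquad T_{\rm out}=\mathbf c(t)\eta+d(t)T_{\rm in}(t-\tau(t))\tag{4}$$
for $t(l)\le t\le t_{\rm e}$, where $\eta\in\mathbb R^n$ and $\int_{t-\tau(t)}^tv=l$. The coefficients are continuous and may depend in any way on the whole flow. Equivalently, with $\xi=x(t)-l$, it is a linear time-varying system with $n$ states from $u$ to $y$.

The model is *exact* if, for every solution of (3), some initial state makes it reproduce the outlet temperature. Let $\mathcal O$ be the map $f\mapsto y$ for $u=0$. An exact model of order $n$ forces $\operatorname{rank}\mathcal O\le n$. This remains true if further delays or derivatives of the input are admitted in (4).

## 3. Exact Delay-Differential Equation Models

### 3.1. One state

The idea is first shown for smooth data. Differentiating (3) gives
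$$\partial_z\Big(\partial_\xi p-\frac{a'}ap\Big)=\big(ab-(\ln a)''\big)p=-w\,(\ddot w+\delta\dot w-g^2w)\,p.$$
The right-hand side vanishes for the flows
$$1/v(t)=C_1e^{-\mu_1t}+C_2e^{\mu_2t}.\tag{5}$$
The bracket on the left then has the same value at both ends of the pipe. With $k=h_2+h_3+\dot v/v$, this reads
$$\big(\dot T_{\rm out}+kT_{\rm out}\big)(t)=e^{-h_1\tau(t)}\frac{v(t)}{v(t-\tau(t))}\big(\dot T_{\rm in}+kT_{\rm in}\big)(t-\tau(t)).\tag{6}$$
Equation (6) has the structure of the first-order model of [1], with different coefficients, and it holds without error.

### 3.2. Arbitrary number of states

Let $\mathcal V_n$ be the class of flows for which there are real functions $Q_1,\dots,Q_n\in C^2[0,t_{\rm e}]$ with
$$\ddot Q_j+\delta\dot Q_j-g^2Q_j=v\,\dot Q_{j+1}\quad(1\le j\le n),\qquad Q_{n+1}=0,\qquad v=g^2/\dot Q_1.\tag{7}$$
Any $2n$ initial values with $\dot Q_1(0)>0$ generate such a flow on some interval. The class $\mathcal V_1$ is given by (5), and $\mathcal V_n\subset\mathcal V_{n+1}$. Solutions of (7) are analytic. The class $\mathcal V_n$ is preserved by restriction to subintervals and by multiplication of $v$ by a constant $\gamma>0$, under which $Q_j$ becomes $\gamma^{-j}Q_j$.

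Comparing coefficients, (7) says that $Q=-\lambda^n+\sum_jQ_j\lambda^{n-j}$ solves
$$\ddot Q+(\delta-\lambda v)\dot Q-g^2Q=0\tag{8}$$
for all $\lambda$. With $P=e^{\delta t}\dot Q/h_2$, equation (8) is equivalent to $P'=\lambda P+aQ$, $Q'=bP$.

Moreover, $v\in\mathcal V_n$ if and only if there are a constant matrix $A$, a constant row $c$ and functions $B,F:[0,X]\to\mathbb R^n$ with
$$B'=AB+aF,\qquad F'=bB,\qquad cB=a.\tag{9}$$
Indeed, (7) gives (9) with $F_j=Q_j$, $B_j=e^{\delta t}\dot Q_j/h_2$, $(AB)_j=B_{j+1}$ and $cB=B_1$. Conversely, (9) gives (8) with
$$P=c\operatorname{adj}(\lambda-A)B,\qquad Q=c\operatorname{adj}(\lambda-A)F-\det(\lambda-A).$$

Given (9) and a solution of (3), put $\eta(\xi)=\int_0^lB(\xi+z)q(\xi,z)\,dz$. Then $c\eta=\int_0^l\partial_zp\,dz$ and
$$\eta'=A\eta+\int_0^l(aFq+bBp)\,dz=A\eta+\int_0^l\partial_z(Fp)\,dz.$$
This yields the exact model
$$\eta'=A\eta+F(\xi+l)\,y-F(\xi)\,u,\qquad y=u+c\eta.\tag{10}$$

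### 3.3. Necessity

Now let $v$ be any flow. On the triangle $x,s\ge0$, $x+s\le X$, consider
$$(\partial_x-\partial_s)K=a(x)L,\qquad \partial_xL=b(x)K,\qquad K(x,0)=a(x),\qquad L(0,s)=0.\tag{11}$$
Equations of this type are familiar from backstepping [10]. They are understood along characteristics:
$$K(x,s)=K(x+s,0)-\int_0^sa(x+s-s')L(x+s-s',s')\,ds',\qquad L(x,s)=\int_0^xb(x')K(x',s)\,dx'.$$
Eliminating $L$ gives a Volterra equation in $s$, so there is a unique continuous solution. Integrating from $x=0$ instead shows that a solution of the two differential equations is also determined by its values at $x=0$. The function
$$\sigma(s)=K(0,s),\qquad 0\le s\le X,$$
is an analogue of the response function of a Dirac system [8]. It does not depend on $l$.

Take a solution of (3) with $u=0$ and fix $s\in[0,\Xi]$. The computation leading to (10) gives
$$\frac{d}{d\xi}\int_0^lK(\xi+z,s-\xi)\,q(\xi,z)\,dz=L(\xi+l,s-\xi)\,y(\xi).$$
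At $\xi=s$ the integral equals $y(s)$. Hence
$$y(s)-\int_0^sL(\xi+l,s-\xi)y(\xi)\,d\xi=\int_0^lK(z,s)f(z)\,dz.\tag{12}$$
The operator on the left is invertible. Therefore $\mathcal O$ has the same rank as the kernel $K$ on $[0,l]\times[0,\Xi]$.

**Theorem 1.** *Let $v$ be a flow, $0<l<X$ and $n\ge1$. The following are equivalent:*

*(a) There is an exact model of order $n$.*

*(b) $\operatorname{rank}\mathcal O\le n$.*

*(c) On $[0,X]$, the function $\sigma$ solves a homogeneous linear differential equation of order $n$ with constant coefficients.*

*(d) $v\in\mathcal V_n$.*

*In particular, the least exact order does not depend on $l\in(0,X)$.*

*Proof.* The implications (d)⇒(a)⇒(b) were shown above.

(b)⇒(c). For any $s_0,\dots,s_n\in[0,\Xi]$ there is a nontrivial relation $\sum_j\gamma_jK(\cdot,s_j)=0$ on $[0,l]$. On the triangle $x+s\le l$, the pair $\sum_j\gamma_j(K,L)(x,s_j+s)$ solves (11) with zero data, so it vanishes. Thus $\sum_j\gamma_j\sigma(s_j+\cdot)=0$ on $[0,l]$.

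The rest is the classical argument for the Levi-Civita equation. Write $\sigma(s+z)=\sum_{j=1}^m\alpha_j(s)e_j(z)$ on $[0,\Xi]\times[0,l]$, with $m\le n$ and linearly independent continuous $e_j$. Choose $\chi_j\in C_c^\infty(0,l)$ dual to the $e_j$. Then $\alpha_j(s)=\int\sigma(s+z)\chi_j(z)\,dz$ is smooth, and
$$\alpha_j'=-\sum_i\alpha_i\int e_i\chi_j'.$$
The characteristic polynomial of this system, applied to $d/ds$, annihilates $\sigma$ on each interval $[z,z+\Xi]$. These overlapping intervals cover $[0,X]$.

(c)⇒(d). Write $\sigma(s)=ce^{As}B_0$ with $A\in\mathbb R^{n\times n}$. Solve the first two equations of (9) with $B(0)=B_0$ and $F(0)=0$. The pair $ce^{As}B(x)$, $ce^{As}F(x)$ solves the differential equations in (11) and agrees with $(K,L)$ at $x=0$. It therefore equals $(K,L)$. Setting $s=0$ gives $cB=a$. ∎

### 3.4. Density

**Theorem 2.** *Every flow on $[0,t_{\rm e}]$ is a uniform limit of flows in $\bigcup_n\mathcal V_n$.*

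*Proof.* Extend $v$ to a flow on $[0,t_{\rm e}+1]$, and let $X$ and $\sigma$ refer to the extension. Continue $\sigma$ as a constant beyond $X$. Regard
$$\partial_xK=\partial_sK+aL,\quad \partial_xL=bK,\quad t'=\frac{ae^{-\delta t}}{h_1},\qquad a:=K(x,0),\quad b:=\frac{h_2}{h_1}ae^{-2\delta t},$$
as an evolution equation in $x$, with $K$ and $L$ bounded and uniformly continuous in $s\ge0$. Its linear part generates a shift semigroup. Its nonlinear part is Lipschitz on bounded sets.

For the initial value $(\sigma,0,0)$ a mild solution exists on $[0,X]$. To obtain it, solve the linear equations with the given $a,b$; by (11), the result satisfies $K(x,0)=a(x)$. By Gronwall's inequality, the solutions with initial values $(\tilde\sigma,0,0)$ exist on $[0,X]$ for $\tilde\sigma$ near $\sigma$, and they converge uniformly as $\tilde\sigma\to\sigma$.

Choose $\tilde\sigma$ polynomial on $[0,X]$. For close approximations, $\tilde w=\tilde t'$ is positive and defines a flow $\tilde v$ on an interval containing $[0,t_{\rm e}]$. Its response function is $\tilde\sigma$, so $\tilde v$ lies in some $\mathcal V_n$ by Theorem 1. Finally, $\tilde w\to w$ uniformly in $x$ implies $\tilde v\to v$ uniformly on $[0,t_{\rm e}]$. ∎

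## 4. Lower Bound on the Model Order

Let $v\in\mathcal V_n$ have extreme values $v_{\min}$ and $v_{\max}\le\kappa v_{\min}$, and put $N=n\Theta$. The duration $t_{\rm e}$ is bounded in two steps. A determinant first controls $\int v\,dt$ and $\int dt/v$. The polynomial solution of (8) is then compared at small and large $\lambda$.

### 4.1. An integral inequality

It is claimed that every interval $[x_0-s,x_0+s]\subset[0,X]$ satisfies
$$J(s):=\int_{x_0-s}^{x_0+s}(s-|x-x_0|)\,w^2\,dx\ \le\ N\int_{x_0-s}^{x_0+s}w\,dx.\tag{13}$$
By restriction it suffices to treat the whole interval, $X=2s$. Consider an auxiliary pipe with $l=\Xi=s$.

In (9), replace $(A,F)$ by $(A+F(0)c,\ F-F(0))$, so that $F(0)=0$. The span $W$ of the values of $B$ then contains the values of $F$ and $B'$, and hence is invariant under $A$. Restrict (9) and (10) to $W$. Since $B$ is analytic, the map $\Pi f=\int_0^sBf\,dz$ sends $C[0,s]$ onto $W$.

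Let $\Phi_+$ map $q(0,\cdot)$ to $q(s,\cdot)$ for solutions with $u=0$. Let $\Phi_-$ map $q(s,\cdot)$ to $q(0,\cdot)$ for solutions with $y=0$. The second problem is also well posed and monotone, because reflecting both variables and replacing $p$ by $-p$ gives a system with positive coefficients.

For $\mu\in\{\mu_2,-\mu_1\}$, the pair $q=e^{\mu t}$, $p=(\mu/h_2)e^{(\mu+\delta)t}$ solves (3). Comparison with multiples of these two solutions gives, in the maximum norm,
$$\|\Phi_+\|\le e^{\mu_2t_{\rm e}},\qquad \|\Phi_-\|\le e^{\mu_1t_{\rm e}}.$$

By (10), $\eta'=(A+F(\xi+s)c)\eta$ if $u=0$, and $\eta'=(A+F(\xi)c)\eta$ if $y=0$. Let $\Psi_+$ and $\Psi_-$ be the respective transition matrices from $0$ to $s$, and put $M=\Psi_-^{-1}\Psi_+$. Then $M^k\Pi=\Pi(\Phi_-\Phi_+)^k$ for all $k$. As $\Pi$ is onto, every eigenvalue of $M$ has modulus at most $e^{(\mu_1+\mu_2)t_{\rm e}}$. Liouville's formula and $cF'=ab=g^2w^2$ now yield
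$$g^2\int_0^s\!\!\int_0^sw(\xi+z)^2\,dz\,d\xi=\ln\det M\le n(\mu_1+\mu_2)t_{\rm e}.$$
Since $\mu_1+\mu_2=g^2\Theta$, this is (13).

Two consequences follow by an argument of Keller–Osserman type. By (13) and the Cauchy–Schwarz inequality, $J^2\le2sN^2\,dJ/ds$. Let $D$ be the distance from $x_0$ to the ends of $[0,X]$. Integrating $J^{-2}dJ/ds$ over $[D/2,D]$ gives
$$J(D/2)\le2N^2/\ln2<3N^2.$$
For $x_0=X/2$ this implies $(X/4)^2\le3N^2v_{\max}^2$. For $x_0=3\varepsilon/2$ with $\varepsilon\le X/3$, the weight in $J(D/2)$ is at least $\varepsilon/4$ on $[\varepsilon,2\varepsilon]$. Thus
$$\int_\varepsilon^{2\varepsilon}w^2dx\le\min\{12N^2/\varepsilon,\ \varepsilon/v_{\min}^2\}.$$
Summed over $\varepsilon=X/4,X/8,\dots$, the right-hand sides form two geometric series with total at most $4\sqrt{12}\,N/v_{\min}$. The other half of $[0,X]$ is treated in the same way. Altogether,
$$X\le7Nv_{\max},\qquad \int_0^{t_{\rm e}}\frac{dt}{v}=\int_0^Xw^2dx\le\frac{28N}{v_{\min}}.\tag{14}$$

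### 4.2. Growth of the polynomial solution

For real $\lambda$, write (8) as
$$\dot Q=gS,\qquad \dot S=gQ+(\lambda v-\delta)S.\tag{15}$$
At each time, $Z=(Q,S)$ is a nonzero vector polynomial of degree $n$ in $\lambda$. Its Euclidean norm is denoted by $|Z|$.

Chebyshev's inequality [12] will be used in the following form. A real polynomial of degree at most $n$ that is bounded by $1$ on an interval is bounded by $(2m)^n$ on the concentric interval $m\ge1$ times as long. Taking scalar products extends this to vector polynomials.

Put
$$r=\frac1{7\Theta v_{\max}},\qquad R=\frac{56(\mu_1+\mu_2)}{v_{\min}}.$$
Then $rX\le n$ by (14), and $1\le R/r\le392\Lambda\kappa$. Choose $t_*$ with
$$\mu_1t_*=\mu_2(t_{\rm e}-t_*)=t_{\rm e}/\Theta.$$
Scale $Z$ so that $\max_{|\lambda|\le r}|Z(t_*,\lambda)|=1$, and let the maximum be attained at $\lambda_0$.

*Large $\lambda$.* For $\lambda\le-R$ one has $\lambda v-\delta\le-Rv/2$. Hence
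$$\tfrac12\tfrac{d}{dt}|Z|^2\le2gQS-\tfrac12RvS^2\le\frac{2g^2}{Rv}|Z|^2.$$
By (14), $|Z|$ grows by at most the factor $e^n$ in forward time. The same holds in backward time for $\lambda\ge R$.

Chebyshev's inequality gives $|Z(t_*,\lambda)|\le(6R/r)^n$ for $|\lambda|\le3R$. Therefore $(6eR/r)^n$ bounds $|Z(t_{\rm e},\cdot)|$ on $[-3R,-R]$ and $|Z(0,\cdot)|$ on $[R,3R]$. A second application, with $m=3$, gives
$$\max\{|Z(0,\lambda_0)|,|Z(t_{\rm e},\lambda_0)|\}\le(36eR/r)^n.\tag{16}$$

*Small $\lambda$.* Set $\lambda=\lambda_0$. After a change of sign, one of two cases holds at $t_*$.

If $Q,S\ge0$, this persists for later times, since the off-diagonal entries in (15) are positive. The function $V=gQ+\mu_2S$ then satisfies
$$\dot V=\mu_2V+\mu_2\lambda_0vS\ge(\mu_2-rv)V.$$
Thus $V(t_{\rm e})\ge e^{t_{\rm e}/\Theta-n}V(t_*)$.

If $Q\ge0\ge S$, this persists for earlier times. The function $V=gQ-\mu_1S$ then satisfies $\dot V\le(-\mu_1+rv)V$. Thus $V(0)\ge e^{t_{\rm e}/\Theta-n}V(t_*)$.

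In the relevant quadrant, $\min(g,\mu_i)|Z|\le V\le(g^2+\mu_i^2)^{1/2}|Z|$. The ratio of these constants is at most $\sqrt\Lambda$. In both cases, therefore,
$$\max\{|Z(0,\lambda_0)|,|Z(t_{\rm e},\lambda_0)|\}\ge\Lambda^{-1/2}e^{t_{\rm e}/\Theta-n}.\tag{17}$$

### 4.3. The sharp bound

Let $t_{\max}(n,\kappa)$ be the supremum of $t_{\rm e}$ over all flows with $\max v/\min v\le\kappa$ and $X>l$ that admit an exact model of order $n$. By Theorem 1 and the scaling of $v$, it does not depend on $l$.

**Theorem 3.** *For all $n\ge1$ and $\kappa>1$,*
$$n\Theta\,(\ln\kappa-\ln\pi)\ \le\ t_{\max}(n,\kappa)\ \le\ n\Theta\,\big(\ln\kappa+\tfrac32\ln\Lambda+12\big).\tag{18}$$

*Proof.* Combining (16) and (17) gives $e^{t_{\rm e}/\Theta}\le\sqrt\Lambda\,(36\cdot392\,e^2\Lambda\kappa)^n$. Since $\ln(36\cdot392\,e^2)<12$, the upper bound follows. The lower bound is trivial for $\kappa\le\pi$. For $\kappa>\pi$ the required flows are constructed in Appendix A. ∎

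Consequently, no velocity on $[0,\infty)$ that stays between two positive constants admits an exact model of finite order. A constant flow admits none even on a bounded interval, because its solution of (7) would continue analytically to all times.

*Example.* The simulation parameters of [1] give $h_1\approx0.0583$, $h_2\approx0.0677$ and $h_3\approx0.0080\ \mathrm s^{-1}$. Hence $\mu_1\approx0.0547\ \mathrm s^{-1}$ and $\Theta\approx32.1$ s. An exponential increase from $0.5$ to $2$ m/s over $\mu_1^{-1}\ln4\approx25$ s is described exactly by one state. In contrast, every flow lasting one day with $\kappa=10$ requires more than 160 states.

## 5. Pipe Starting at Ambient Temperature

A model is *exact from rest* if, started at $\eta=0$, it reproduces $y$ for all $u$ when $f=0$. Under this weaker requirement the reversed flow $\check v(t)=v(t_{\rm e}-t)$ also plays a role.

Up to a constant rescaling of $q$, the coefficients for $\check v$ are $b(X-x)$ and $a(X-x)$. Let $(p^*,q^*)$ be a solution for $\check v$, evaluated at $(\Xi-\xi,l-z)$. Then $\partial_zp^*=-bq^*$ and $\partial_\xi q^*=-ap^*$, so
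$$\partial_z(pp^*)+\partial_\xi(qq^*)=0.$$
Integration over the rectangle shows two facts, both up to reflection of the arguments. The maps $u\mapsto y$ from rest for $v$ and $\check v$ are transposes of each other. The map $u\mapsto q(\Xi,\cdot)$ from rest is the transpose of the operator $\mathcal O$ of $\check v$.

**Theorem 4.** *Let $v$ be a real analytic flow on $[0,t_{\rm e}]$. If $v$ or $\check v$ lies in $\mathcal V_n$, then for every $l\in(0,X)$ there is a model of order $n$ that is exact from rest. Otherwise, for each $l_0<X$, such a model exists for at most finitely many $l\in(0,l_0]$.*

*Proof.* The first assertion follows from (10) and from transposition, which preserves the order.

For the second, work on $[0,\Xi_0]\times[0,l_0]$ with $\Xi_0=X-l_0$. Solutions for shorter pipes are obtained by restriction. Eliminating $p$ gives
$$\partial_\xi q(\xi,z)=b(\xi+z)\Big(u(\xi)+\int_0^za(\xi+z')q(\xi,z')\,dz'\Big).$$
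Let $\Phi(\xi)$ be the invertible transition operator of this equation, and put $\beta(\xi,\cdot)=\Phi(\xi)^{-1}b(\xi+\cdot)$. From rest,
$$q(\xi,\cdot)=\Phi(\xi)\int_0^\xi\beta(\xi',\cdot)u(\xi')\,d\xi'.$$
By Theorem 1 and the duality above, both kernels $K$ and $\beta$ have rank greater than $n$.

For length $l$, the map $u\mapsto y-u$ has the kernel $k_l(s,\xi)=(\mathcal O_l\beta(\xi,\cdot))(s)$ for $\xi<s$. This formula defines $k_l$ on all of $[0,\Xi_0]^2$. The kernels $K,\beta,k_l$ are analytic, because their successive approximations converge on complex neighbourhoods.

Suppose a model of order $n$ is exact from rest. Inputs supported in $[0,\Xi_0/2]$ then produce outputs on $(\Xi_0/2,\Xi_0]$ in a space of dimension at most $n$. The minors of $k_l$ of size $n+1$ thus vanish on an open set, and hence everywhere. By (12), the kernel $\int_0^lK(z,s)\beta(\xi,z)\,dz$ has rank at most $n$.

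By Gaussian elimination, choose linear combinations $\varphi_0,\dots,\varphi_n$ of the functions $K(\cdot,s)$ and $\psi_0,\dots,\psi_n$ of the functions $\beta(\xi,\cdot)$ such that
$$\varphi_i=z^{m_i}(1+O(z)),\qquad \psi_j=z^{m'_j}(1+O(z)),$$
with strictly increasing exponents. The analytic function $E(l)=\det\big[\int_0^l\varphi_i\psi_j\,dz\big]$ vanishes at every length admitting a model. Its leading Taylor coefficient at $0$ is the nonzero Cauchy determinant $\det[1/(m_i+m'_j+1)]$. Hence $E$ has finitely many zeros in $[0,l_0]$. ∎

Time reversal preserves $t_{\rm e}$ and $\kappa$. The upper bound in (18) therefore also holds for models that are exact from rest, provided that $v$ is analytic and $l$ lies outside a discrete subset of $(0,X)$ depending on $v$.

## 6. Conclusion and Further Work

### 6.1. Conclusion

The filter in the delay representation of [1] can be replaced by $n$ states without error, for all inlet and initial temperatures, precisely for the flows (7). The resulting model is (10). On a bounded horizon, such flows lie arbitrarily close to any given flow. Each state can extend the horizon of exactness by $\Theta(\ln\kappa+O(1))$, and no choice of flow or coefficients does better.

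### 6.2. Further work

It remains open whether exceptional lengths occur in Theorem 4, and which non-analytic flows admit models that are exact from rest. The bounds concern exact models with input delays. Approximate models, delayed states and velocity-dependent heat transfer coefficients are not covered.

## Appendix A. Flows attaining the bound

**Terminating Laplace invariants.** Let $H_0=g^2w^2$ and $H_n=0$. Suppose that $w,H_1,\dots,H_{n-1}$ are positive $C^2$ functions of $x$ satisfying the Toda-type system
$$(\ln w)''+\delta w'=H_0-H_1,\qquad (\ln H_k)''=2H_k-H_{k-1}-H_{k+1}\quad(1\le k<n).\tag{A.1}$$
Then the flow $v=1/w$ lies in $\mathcal V_n$.

To see this, put $d_1=a'/a$ and $d_{k+1}=d_k+H_k'/H_k$, so that $d_{k+1}'=H_k-H_{k+1}$ for $0\le k<n$. Define polynomials in $\lambda$ by
$$Y_{n+1}=0,\qquad Y_n=1,\qquad Y_k=(d_{k+1}-\lambda)Y_{k+1}+H_{k+1}Y_{k+2}.$$
They satisfy $Y_k'=H_kY_{k+1}$. This is clear for $k=n$ and $k=n-1$. For smaller $k$, downward induction gives
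$$Y_k'=H_kY_{k+1}+H_{k+1}\big[-Y_{k+1}+(d_{k+2}-\lambda)Y_{k+2}+H_{k+2}Y_{k+3}\big],$$
and the bracket vanishes. Thus $Q=Y_0$ and $P=aY_1$ satisfy $Q'=bP$ and $P'=\lambda P+aQ$. The leading term of $Q$ is $(-\lambda)^n$, so $\pm Q$ is the solution of (8) required in Section 3.2.

**Barriers.** Put $\mu=\min(\mu_1,\mu_2)$. On $(0,\pi)$ consider the three families
$$w=\frac{n}{\nu\,\omega(x)},\qquad H_k=\frac{(n-k)(k+\alpha)}{\omega(x)^2},\qquad \alpha=\frac{ng^2}{\nu^2},$$
with $(\nu,\omega)$ equal to $(\mu_1,x)$, $(\mu_2,\pi-x)$ and $(\mu,\sin x)$. In each case the equations for $k\ge1$ hold, both sides being $2/\omega^2$. The two sides of the first equation are
$$\frac{1-n\delta\omega'/\nu}{\omega^2}\qquad\text{and}\qquad\frac{1+\alpha-n}{\omega^2}.$$
By (2), they agree for the first two families. These are classical Euler–Poisson–Darboux cases [3], and they show that the exponential flows $e^{\mu_1t/n}$ and $e^{-\mu_2t/n}$ lie in $\mathcal V_n$. For the third family, $\alpha-n=n|\delta|/\mu$, so the left side is at most the right side. The third family dominates the other two componentwise.

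**A solution between the barriers.** The two exponential flows are joined by the method of upper and lower solutions; see [11] for its use with Toda systems. In the variables $\phi_0=\ln w$ and $\phi_k=\ln H_k$, system (A.1) reads
$$\phi_k''+\mathbf 1_{k=0}\,\delta e^{\phi_0}\phi_0'=G_k(\phi),\qquad 0\le k<n,$$
where $G_k$ is nonincreasing in $\phi_j$ for $j\ne k$. Denote the three families by $\ell^{(1)},\ell^{(2)},U$, and put $\ell=\max(\ell^{(1)},\ell^{(2)})$.

Let $\kappa>\pi$, $\varepsilon=\pi^2/(2\kappa)$ and $I=[\varepsilon,\pi-\varepsilon]$. For continuous $\hat\phi$ with $\ell\le\hat\phi\le U$ on $I$, solve
$$\phi_k''+\mathbf 1_{k=0}\,\delta e^{\hat\phi_0}\phi_0'-\phi_k=G_k(\hat\phi)-\hat\phi_k,\qquad \phi=U\ \text{on }\partial I.$$
By the maximum principle these linear problems are uniquely solvable. Their solutions depend continuously on $\hat\phi$ and are uniformly bounded in $C^2(I)$. Schauder's theorem therefore gives a fixed point $\hat\phi=\max(\ell,\min(\phi,U))$.

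Suppose that $\phi_k-U_k$ has a positive maximum. At that interior point, $\hat\phi_k=U_k$, $\phi_k'=U_k'$ and $G_k(\hat\phi)\ge G_k(U)$. The equation then gives $\phi_k''>U_k''$, a contradiction.

Similarly, a positive maximum of $\ell_k-\phi_k$ is also a maximum of $\ell^{(i)}_k-\phi_k$, where $i$ is chosen so that $\ell_k=\ell_k^{(i)}$ at that point. There $\hat\phi_k=\ell^{(i)}_k$, the first derivatives agree, and $G_k(\hat\phi)\le G_k(\ell^{(i)})$. This gives $\phi_k''<(\ell_k^{(i)})''$, again a contradiction.

Hence $\phi=\hat\phi$ solves (A.1), and
$$\max\Big\{\frac{n}{\mu_1x},\frac{n}{\mu_2(\pi-x)}\Big\}\le w(x)\le\frac{n}{\mu\sin x}\qquad\text{on }I.$$
In particular $w\ge n/(\mu\pi)$, so the velocity ratio is at most $\pi/\sin\varepsilon\le\kappa$. Splitting $I$ at $\pi/2$ shows that the duration is
$$t_{\rm e}=\int_Iw\,dx\ \ge\ n\Theta\ln\frac{\pi}{2\varepsilon}=n\Theta\ln\frac\kappa\pi.$$
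Multiplying $v$ by a constant ensures $X>l$ and changes neither the ratio nor the duration. This proves the lower bound in (18).

## References

[1] J. Wurm, S. Bachler, F. Woittennek, On delay-partial-differential and delay-differential thermal models for variable pipe flow, arXiv:1910.04573.

[2] R. Kicsiny, New delay differential equation models for heating systems with pipes, Int. J. Heat Mass Transfer 79 (2014).

[3] G. Darboux, Leçons sur la théorie générale des surfaces, vol. 2, Paris, 1889.

[4] E. Goursat, Leçons sur l'intégration des équations aux dérivées partielles du second ordre, vol. 2, Paris, 1898.

[5] E. I. Ganzha, V. M. Loginov, S. P. Tsarev, Exact solutions of hyperbolic systems of kinetic equations. Application to Verhulst model with random perturbation, arXiv:math/0612793.

[6] I. Gohberg, M. A. Kaashoek, A. L. Sakhnovich, Canonical systems with rational spectral densities: explicit formulas and applications, Math. Nachr. 194 (1998).

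[7] B. Fritzsche, B. Kirstein, A. Sakhnovich, Completion problems and scattering problems for Dirac type differential equations with singularities, arXiv:math/0409424.

[8] A. Sakhnovich, Dynamical and spectral Dirac systems: response function and inverse problems, arXiv:1507.00032.

[9] C. Remling, J. Zeng, Reflectionless Dirac operators and canonical systems, arXiv:2410.20218.

[10] R. Vazquez, M. Krstic, J.-M. Coron, Backstepping boundary stabilization and state estimation of a 2×2 linear hyperbolic system, Proc. IEEE CDC-ECC, 2011.

[11] M. A. Guest, C.-S. Lin, Nonlinear PDE aspects of the tt* equations of Cecotti and Vafa, J. Reine Angew. Math. 689 (2014).

[12] T. J. Rivlin, Chebyshev Polynomials, 2nd ed., Wiley, 1990.
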